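# An Ancestral Benders' algorithm with hyperplane branching: distribution-free tree size for mixed-integer recourse in fixed first-stage dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** We study two-stage stochastic mixed-integer programs (SMIPs) with a bounded mixed-integer first stage, bounded integer recourse variables, and scenario costs lying between known integrable bounds whose mean difference is $R$. Qi and Sen gave a finite convergence result for their Ancestral Benders' Cutting Plane algorithm, for finitely many scenarios and with no explicit bound on the search tree. We change the branching rule and prove a uniform bound. Let $K$ be the number of possible values of the integer part of one recourse vector. For a fixed number $n$ of first-stage variables, our randomized algorithm finds and certifies a solution within $\varepsilon R$ of optimality using an expected number of nodes polynomial in $K/\varepsilon$. The bound is independent of the distribution, the coefficients, the range of the first-stage variables, and the numbers of constraints and continuous recourse variables. The recourse functions may be discontinuous, and the distribution may be continuous if expectations can be evaluated. We also show that trees with convex nodes and scenario-wise linear cuts can require $\Omega((K/\varepsilon)^n)$ nodes. A second branching rule attains this order, up to logarithms, when the numbers of recourse constraints and continuous recourse variables are fixed.

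**Keywords** Two-stage stochastic mixed-integer programs · Benders' decomposition · Hyperplane branching · Helly's theorem · Random sampling

**Mathematics Subject Classification** 90C15 · 90C11 · 90C57

## 1 Introduction

Decomposition methods for SMIPs typically convexify one scenario at a time. The average of these convexifications can lie well below the expected recourse function, and the gap is often closed by branching in the first stage. Carøe and Schultz [7] do so with Lagrangian bounds. The Ancestral Benders' Cutting Plane (ABC) algorithm of Qi and Sen [17] does so with Benders' cuts that each node inherits from its ancestors. Their convergence result [17, Proposition 1] assumes finitely many scenarios and approximations that eventually become exact at every node that is not fathomed. Its proof uses the fact that a bounded integer box can be split only finitely often. It therefore guarantees nothing better than enumeration of the first-stage integer points. With continuous first-stage variables, exact termination can fail altogether (Example 2).

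Other guarantees also depend on the instance. For pure integer recourse and a fixed technology matrix, Ahmed et al. [2] branch on a partition that grows with the number of scenarios. General first stages are handled by the dual functions of Ralphs and Hassanzadeh [18], the scaled cuts of van der Laan and Romeijnders [19], and the nonlinear cuts of [1, 10]. Zhang and Jiang [20] show that, under complete continuous recourse, some finite partition reduces a generalized duality gap below any positive tolerance. Dey et al. [11] bound the tree size for random binary packing instances.

The closest worst-case result that we know is due to Zhang and Sun [21]. For two stages, their iteration bound grows like the $n$-th power of an exact penalty parameter times the diameter of the first-stage set, divided by the tolerance. This is effective when the product of penalty and diameter is moderate. With discontinuous recourse, however, the range of the costs does not control that product. The bound proved here involves neither quantity.

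To describe the model, let $\mathbb M=\mathbb Z^p\times\mathbb R^{n-p}$ and $X_L=\{x\in\mathbb R^n: Ax\le b\}$. Let $Q_1$ be a box and put $X=X_L\cap Q_1\cap\mathbb M$. We consider

$$V^*=\min_{x\in X}F(x),\qquad F(x)=\mathbf E[\varphi(x,\tilde\omega)],\qquad \varphi(x,\omega)=c^\top x+f(x,\omega), \tag{1}$$

where

$$f(x,\omega)=\min\{g(\omega)^\top y:\ W(\omega)y\ge r(\omega)-T(\omega)x,\ y\in Q_2,\ y_j\in\mathbb Z\ \ \forall j\in J_2\}. \tag{2}$$

Here $Q_2$ is a box, $W$ has $m_2$ rows, and $y$ has $n_c$ continuous components. We identify $\omega$ with the data $(g,W,r,T)$. A *pattern* is an integer value of $y_{J_2}$ allowed by $Q_2$. Our assumptions are the following.

- **A1** The box $Q_1$ is bounded, $X\neq\emptyset$, and the number $K$ of patterns is finite.
- **A2** The random vector $\tilde\omega$ has an arbitrary distribution. The algorithm may evaluate expectations and draw samples from the law $\mu$ defined in Sect. 2.
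- **A3** Integrable Borel functions $L,U$ are known with $L(\omega)\le\varphi(x,\omega)\le U(\omega)$ for all $x\in X$ and all scenarios $\omega$.

With finitely many scenarios, such $L,U$ exist whenever (2) has a finite value on $X$, so the models of [17] are covered. Put $R=\mathbf E[U-L]$. We assume $R>0$, since otherwise every feasible point is optimal. After deleting fixed variables, we may also assume that $Q_1$ is full-dimensional and $n\ge1$.

A cut $\eta\ge\mathbf E[\alpha(x,\tilde\omega)]$ is *scenario-wise* on a set $P$ if each $\alpha(\cdot,\omega)$ is affine and at most $f(\cdot,\omega)$ on $X\cap P$. The Benders' cuts of [17] and ordinary Lagrangian cuts are of this kind. Scaled cuts and nonlinear cuts in general are not.

**Theorem 1** *Let A1–A3 hold and $0<\varepsilon\le1/2$. With either branching rule of Sect. 3, Algorithm 1 stops with probability one. Whenever it stops, it returns $x^*\in X$ and a tree proving that $F(x^*)\le V^*+\varepsilon R$. There is a constant $C_n$, depending only on $n$, for which the following hold.*

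*(a) With the rule of Sect. 3.1, the expected total number of nodes is at most*

$$C_n\Big(\frac K\varepsilon\log\frac K\varepsilon\Big)^{n\tau},\qquad \tau=n+1+p(2n-p)\le n^2+n+1.$$

*(b) With the rule of Sect. 3.2, it is at most*

$$C_n\Big(\frac{BK}\varepsilon\log\frac{BK}\varepsilon\Big)^{n},\qquad B=(m_2+2n_c+1)^{n_c+1}.$$

*(c) For all $n$, $0\le p\le n$, $K\ge4$ and $\varepsilon\le1/(8n)$, there is an instance with finitely many scenarios, at most $K$ patterns, $B=3$ and $R=1$ that has the following property. Every tree with convex nodes and scenario-wise cuts that proves $\varepsilon$-optimality has at least $(K/(40n\varepsilon))^n$ leaves.*

With finitely many scenarios, each node needs at most two single-scenario mixed-integer programs per scenario. The expected number of these subproblems is thus linear in the number of scenarios. The theorem counts nodes and makes no claim about running time.

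Section 2 presents the algorithm and two sufficient conditions on its branching rule. Section 3 constructs two rules that satisfy them. The examples of Sect. 4 prove part (c). They also show that, with scenario-wise cuts, part (a) has no analogue for branching on variables or for zero tolerance.

## 2 The ABC algorithm with hyperplane branching

The algorithm has three components.

(a) A small sample of scenarios, each paired with a random cost level, supplies the branching hyperplanes.

(b) Every node receives a Benders' cut computed from the full distribution and passes its cuts to its descendants.

(c) A node that no hyperplane crosses supplies a candidate solution and is divided into simplices by one multi-term disjunction.

All objective bounds are computed from the full distribution. An unlucky sample can therefore cost time but cannot cause an error.

We begin with the cuts. A node is a polytope $P\subseteq Q_1$. If $X\cap P\ne\emptyset$, let

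$$m(P,\omega)=\min_{x\in X\cap P}\varphi(x,\omega).$$

This is a single-scenario mixed-integer program in $(x,y)$. By A1 and A3 it splits into finitely many linear programs that are bounded below, so the minimum is attained. It yields the scenario-wise cut

$$\eta\ge \mathbf E[m(P,\tilde\omega)]-c^\top x. \tag{3}$$

This is the wait-and-see bound on $P$, used for spatial branching by Cao and Zavala [6]. Let $v(P)$ be the minimum of $c^\top x+\eta$ subject to $x\in X_L\cap P$, cut (3), and the inherited cuts. Other valid cuts, such as those of [17], may be added freely. In every case,

$$\mathbf E[m(P,\tilde\omega)]\le v(P)\le\min_{x\in X\cap P}F(x). \tag{4}$$

Next we describe the sample. A *test* is a pair $\xi=(\omega,\lambda)$ with $L(\omega)\le\lambda<U(\omega)$. Let $\mu$ be the probability law $R^{-1}\,\mathbf P(d\omega)\,d\lambda$ on tests. A test has one *piece* for each pattern $z$, namely the possibly empty polytope

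$$\begin{aligned}C(\xi,z)=\{x\in X_L\cap Q_1:\ &\exists y\in Q_2 \text{ with } y_{J_2}=z,\\ &W(\omega)y\ge r(\omega)-T(\omega)x,\ \ c^\top x+g(\omega)^\top y\le\lambda\}.\end{aligned}\tag{5}$$

For $x\in X$, we have $\varphi(x,\omega)\le\lambda$ if and only if $x$ lies in some piece of $\xi$.

Given tests $\xi_1,\dots,\xi_N$, let $\mathcal F_P$ be the family of their pieces that meet $X\cap P$. An affine function *crosses* a set if it takes both a positive and a negative value there. A *branching rule* assigns to the sample a set $\mathcal H$ of at most $H=H(N)$ affine functions. We require two properties.

- **C1** There are Borel maps $\Gamma_1,\dots,\Gamma_J$, each taking $t$ tests to an affine function, such that every member of $\mathcal H$ has the form $\Gamma_j(\xi_{i_1},\dots,\xi_{i_t})$. The numbers $t,J$ and the maps do not depend on $N$ or on the sample.
- **C2** If $X\cap P\neq\emptyset$ and no member of $\mathcal H$ crosses $P$, then some point of $X$ lies in every member of $\mathcal F_P$.

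In the situation of C2, let $x_P$ be the lexicographically smallest such point. It exists by compactness and need not belong to $P$.

We divide a polytope into simplices by its pulling triangulation: the lexicographically smallest vertex is joined to the pulling triangulations of the facets that do not contain it. Finally, set

$$\begin{gathered}q=n(n+1)t+2^n,\qquad \Lambda=(J+2n)^{n(n+1)}(K+1)^{2^n},\\ N=\Big\lceil\frac2\varepsilon\Big(q\ln\frac{2q}\varepsilon+\ln (2\Lambda)\Big)\Big\rceil.\end{gathered}\tag{6}$$

**Algorithm 1** ABC with hyperplane branching

0. Set $V\leftarrow\infty$.
1. *Start a round.* Draw $N$ independent tests from $\mu$ and form $\mathcal H$. Make $Q_1$ the only active node.
2. If no node is active, **return** the incumbent $x^*$. Otherwise remove any active node $P$.
3. If $X\cap P=\emptyset$, go to Step 2. Add cut (3) and compute $v(P)$. If $v(P)\ge V-\varepsilon R$, go to Step 2. In both cases $P$ is fathomed.
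4. If $P$ was created in Step 6, abandon the round and go to Step 1.
5. If some $\ell\in\mathcal H$ crosses $P$, activate the children $P\cap\{\ell\le0\}$ and $P\cap\{\ell\ge0\}$, and go to Step 2.
6. Compute $x_P$. If $F(x_P)<V$, set $x^*\leftarrow x_P$ and $V\leftarrow F(x_P)$. Activate the simplices of the pulling triangulation of $P$ as its children, and go to Step 2.

The analysis uses the mixed-integer Helly theorem [3, 13], which contains the theorems of Helly ($p=0$) and Doignon ($p=n$).

> **(H)** If finitely many convex subsets of $\mathbb R^n$ have no common point in $\mathbb M$, then some subfamily of at most $2^p(n-p+1)\le2^n$ of them has none.

The sets need not be closed, since each can be replaced by the convex hull of the finitely many witness points it contains.

Triangulating a sampled arrangement is a technique of Clarkson [8], and arrangements are used to count branch-and-bound nodes in [4]. The union bound below is a sample compression argument [12]. Related arguments have been combined with (H) for random convex constraints in [5, 9]. Here we compress a node and its candidate solution together, and the resulting bound does not depend on how many facets the pieces have.

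**Proposition 1** *Let A1–A3 hold, let $0<\varepsilon\le1/2$, and let the branching rule satisfy C1 and C2. Each round of Algorithm 1 creates at most $3(2H+4n)^n$ nodes. Given the earlier rounds, it is abandoned with probability at most $1/2$. On termination, $F(x^*)\le V^*+\varepsilon R$.*

*Proof* On termination, the leaves of the last round cover $Q_1$ and are all fathomed. Since $V$ never increases, (4) gives $V^*\ge V-\varepsilon R$. In particular $V$ is finite, and $V=F(x^*)$.

*Number of nodes.* Consider the arrangement of the zero sets of the nonconstant members of $\mathcal H$ and the $2n$ facet hyperplanes of $Q_1$. A *flag* is a chain $G_0\subset\dots\subset G_n$ of its closed faces with $\dim G_i=i$.

For each $i\ge1$, record a hyperplane of the arrangement that contains $G_{i-1}$ but not $G_i$, and the side on which $G_i$ lies. The recorded hyperplanes determine the affine hull of every $G_i$, and in particular the vertex $G_0$. Given $G_{i-1}$, there is only one $i$-face in $\operatorname{aff}G_i$ that has $G_{i-1}$ as a facet and lies on the recorded side. So the record determines the flag, and there are at most $\Phi=(2H+4n)^n$ flags.

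Step 5 builds a binary tree whose leaves are full-dimensional unions of cells with disjoint interiors. There are at most $\Phi$ cells, so this tree has fewer than $2\Phi$ nodes. A node reaching Step 6 is a single closed cell. Each of its simplices is spanned by the lexicographically smallest vertices of the faces in some flag ending at that cell. Hence Step 6 creates at most $\Phi$ nodes in total.

*The sample misses every gap set.* For a polytope $\Delta$ meeting $X$ and a point $x\in X$, define

$$D(\Delta,x)=\{(\omega,\lambda):\ m(\Delta,\omega)\le\lambda<\varphi(x,\omega)\}.$$

Both endpoints lie in $[L(\omega),U(\omega)]$, so

$$R\,\mu(D(\Delta,x))=\mathbf E\big[(\varphi(x,\tilde\omega)-m(\Delta,\tilde\omega))^+\big]\ge F(x)-\mathbf E[m(\Delta,\tilde\omega)]. \tag{7}$$

Let $\Delta$ be a simplex created from $P$ in Step 6, with $X\cap\Delta\ne\emptyset$. Suppose that a sampled test satisfies $m(\Delta,\omega_i)\le\lambda_i$. Then one of its pieces meets $X\cap\Delta$, so that piece belongs to $\mathcal F_P$ and contains $x_P$. Thus $\varphi(x_P,\omega_i)\le\lambda_i$. It follows that no sampled test lies in $D(\Delta,x_P)$.

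*The pair $(\Delta,x_P)$ has a short description.* Each of the $n+1$ vertices of $\Delta$ is the intersection of $n$ hyperplanes of the arrangement. By C1, each hyperplane is specified by $t$ sample indices and one of $J+2n$ labels.

To describe $x_P$, apply (H) to $\mathcal F_P$ together with the convex set $\{x\in X_L\cap Q_1: x<_{\rm lex}x_P\}$. These sets have no common point in $\mathbb M$, so neither does some subfamily of at most $2^n$ sets. That subfamily includes the last set, because all the others contain $x_P$. Hence $x_P$ is the lexicographically smallest point of $X$ in the intersection of fewer than $2^n$ sampled pieces. It is therefore specified by $2^n$ indices, each labelled with a pattern or marked as unused.

Altogether, $(\Delta,x_P)$ is determined by $q$ sampled tests and one of $\Lambda$ labels. Call a list of $q$ indices together with a label a *description*. There are at most $N^q\Lambda$ descriptions.

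*Probability of failure.* Call a description *bad* if it defines a pair $(\Delta,x)$ with $X\cap\Delta\neq\emptyset$ and $\mu(D(\Delta,x))>\varepsilon$, while no sampled test lies in $D(\Delta,x)$. This event is measurable, because the $\Gamma_j$ are Borel and the remaining operations defining $D(\Delta,x)$ are semialgebraic.

Fix a description and condition on the tests that it names. The pair is then fixed, and at least $N-q$ other tests remain independent with law $\mu$. So the description is bad with probability at most $e^{-\varepsilon(N-q)}$. We have $\ln N\le \varepsilon N/(2q)+\ln(2q/\varepsilon)-1$. By (6), the probability that some description is bad is therefore at most

$$N^q\Lambda e^{-\varepsilon(N-q)}\le\Lambda\,(2q/\varepsilon)^q e^{-\varepsilon N/2}\le\tfrac12 .$$

Suppose that no description is bad. Then every simplex $\Delta$ created in Step 6 either misses $X$ or satisfies $\mu(D(\Delta,x_P))\le\varepsilon$. In the second case, (4) and (7) give

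$$v(\Delta)\ge F(x_P)-\varepsilon R\ge V-\varepsilon R.$$

So every such simplex is fathomed in Step 3, and the round is not abandoned. ∎

The expected number of rounds is at most two, and the expected total number of nodes is at most $6(2H+4n)^n$. When the first stage is purely integer, $X$ is finite. The output is then exactly optimal as soon as $\varepsilon R$ is smaller than the gap between the two smallest distinct values of $F$ on $X$.

## 3 Branching hyperplanes from sampled scenarios

We give two rules that satisfy C1 and C2. The first separates small groups of pieces that have no common point. The second uses all the inequalities of each piece, which gives a better exponent when there are few of them.

### 3.1 Branching on conflicts between pieces

Suppose that polyhedra $D_1,\dots,D_k$ have empty intersection. By Farkas' lemma, there are affine functions that are nonpositive on the respective $D_i$ and sum to the constant $k+1$. Subtracting $1$ from each gives functions with

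$$\ell_i\le-1\ \text{ on } D_i,\qquad \ell_1+\dots+\ell_k\equiv1.$$

Such systems form a closed convex set. We choose the one whose coefficient vector has least Euclidean norm and call its members the *separators* of $(D_1,\dots,D_k)$. They have the following property.

> **(S)** If a set $P$ meets every $D_i$, then some separator crosses $P$.

Indeed, each $\ell_i$ is negative somewhere on $P$, and at any point of $P$ some $\ell_i$ is positive.

If $p=0$, Helly's theorem and (S) already give C2. For integer variables we follow the recursion of Lenstra [16], which rests on the flatness theorem (see [15]).

> **(F)** For each $p\ge1$ there is an integer $w=w(p)$ such that every nonempty polytope in $\mathbb R^p$ without integer points lies in a slab $\{\beta<a^\top x<\beta+w\}$, where $a\in\mathbb Z^p$ is primitive and $\beta\in\mathbb Z$.

This form follows by applying the usual lattice width bound to a small neighbourhood of the polytope and rounding.

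**Proposition 2** *Let $0\le p\le n$ and $\tau(n,p)=n+1+p(2n-p)$. There are a constant $\gamma(n,p)$ and an assignment of at most $\gamma(n,p)$ affine functions to each $\tau(n,p)$-tuple of polytopes in $\mathbb R^n$ with the following property.*

*Let $\mathcal F$ be a nonempty finite family of polytopes, and let $P\subseteq\mathbb R^n$ be such that every member of $\mathcal F$ meets $P\cap\mathbb M$. If no function assigned to a tuple from $\mathcal F$ (repetitions allowed) crosses $P$, then the members of $\mathcal F$ have a common point in $\mathbb M$.*

*Proof* We use induction on $p$. For $p=0$, assign to an $(n+1)$-tuple its separators if its intersection is empty, and nothing otherwise. By (S), every $n+1$ members of $\mathcal F$ intersect, and (H) gives the claim. The case $n=0$ is trivial.

Let $p\ge1$, and note that $\tau(n,p)=2n+\tau(n-1,p-1)$. Fix an enumeration of the pairs $(a,\beta)$ with $a\in\mathbb Z^p\times\{0\}$ primitive and $\beta\in\mathbb Z$. For each such $a$ and each integer $j$, a unimodular change of variables gives an affine map $\pi_{a,j}:\mathbb R^n\to\mathbb R^{n-1}$ that is bijective on $E_{a,j}=\{a^\top x=j\}$ and maps $E_{a,j}\cap\mathbb M$ onto $\mathbb Z^{p-1}\times\mathbb R^{n-p}$. Fix these maps as well.

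*The assignment.* Given a tuple, let $C_1,\dots,C_{2n}$ be its first $2n$ entries and let $G$ be their intersection. If $G=\emptyset$, assign the separators of $(C_1,\dots,C_{2n})$. If $G$ is nonempty and lies in some slab $\{\beta<a^\top x<\beta+w\}$, take the first such pair $(a,\beta)$ and assign:

1. the separators of $(C_1,\dots,C_{2n},\{a^\top x\le\beta\})$ and of $(C_1,\dots,C_{2n},\{a^\top x\ge\beta+w\})$;
2. the functions $a^\top x-j-\frac12$ for the integers $j$ with $\beta<j<\beta+w$;
3. for each such $j$, the functions $\ell\circ\pi_{a,j}$, where $\ell$ is assigned in dimension $n-1$ to the tuple of sections $\pi_{a,j}(C\cap E_{a,j})$ of the remaining $\tau(n-1,p-1)$ entries $C$.

In all other cases assign nothing. We may take $\gamma(n,p)=4n+2+w(1+\gamma(n-1,p-1))$.

*The property.* Let $\mathcal F$ and $P$ be as stated, and suppose that $I=\bigcap\mathcal F$ contains no point of $\mathbb M$. By (S), every $2n$ members of $\mathcal F$ intersect. Since $2n\ge n+1$, Helly's theorem gives $I\ne\emptyset$.

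Apply (F) to the projection of $I$ onto the first $p$ coordinates. This places $I$ in a slab of the above form. Each of the two closed halfspaces outside the slab misses $I$. By Helly's theorem, each misses the intersection of at most $n$ members of $\mathcal F$. Hence some $C_1,\dots,C_{2n}\in\mathcal F$ have a nonempty intersection inside a slab. From now on, let $(a,\beta)$ be the pair that the assignment selects for these $2n$ polytopes.

The functions in item 1 do not cross $P$, so (S) shows that $P\subseteq\{\beta<a^\top x<\beta+w\}$. On the nonempty set $P\cap\mathbb M$, the function $a^\top x$ takes integer values. By item 2 it takes only one value $j$. Thus $P\cap\mathbb M\subseteq E_{a,j}$.

Put $P'=\pi_{a,j}(P\cap E_{a,j})$. Every section $\pi_{a,j}(C\cap E_{a,j})$ with $C\in\mathcal F$ contains a mixed-integer point of $P'$. By item 3, no function assigned to a tuple of these sections crosses $P'$. By induction, the sections have a common mixed-integer point. Its preimage in $E_{a,j}$ lies in $I\cap\mathbb M$, a contradiction. ∎

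*Proof of Theorem 1(a)* Let $\mathcal H$ consist of the functions that Proposition 2 assigns to all $\tau$-tuples of the $NK$ sampled pieces. Pieces lie in $X_L\cap Q_1$, so the proposition gives C2 when $\mathcal F_P\neq\emptyset$. When $\mathcal F_P=\emptyset$, C2 holds because $X\ne\emptyset$.

Each function is determined by $\tau$ tests, their $\tau$ patterns, and its position in a list of length at most $\gamma=\gamma(n,p)$. The construction distinguishes countably many cases, each described by semialgebraic conditions and operations, so it is Borel. Thus C1 holds with $t=\tau$ and $J=\gamma K^\tau$, and we may take $H=\gamma(NK)^\tau$.

By (6), $N=O(\varepsilon^{-1}\log(K/\varepsilon))$ with a constant depending only on $n$. Proposition 1 now gives termination, correctness and the stated bound. ∎

### 3.2 Branching on shifted Benders' inequalities

Fix a test and a pattern. The conditions in (5) on the continuous part $y'$ of $y$ have the form $Gy'\ge e(x)$, where $e$ is affine and there are at most $m_2+2n_c+1$ rows. By Farkas' lemma, they are solvable if and only if $u^\top e(x)\le0$ for every extreme ray $u$ of $\{u\ge0:u^\top G=0\}$.

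Normalize these rays to have coordinate sum one. Each is determined by its support, which has at most $n_c+1$ elements. Hence a piece is the intersection of $X_L\cap Q_1$ with at most $B$ inequalities $\ell(x)\le0$. We call these its *Benders' inequalities*.

A node can touch a piece without being crossed by any of these functions, so we shift them slightly. Consider a $2^n$-tuple of sampled pieces with no common point in $X$. Its *margin* is

$$\min_{x\in X}\max_\ell\ \ell(x),$$

where $\ell$ ranges over the Benders' inequalities of its members. The margin is positive because $X$ is compact. Let $\delta$ be half the smallest margin, or $\delta=1$ if there is no such tuple. Define

$$\mathcal H=\{\ell-\delta:\ \ell\le 0\text{ is a Benders' inequality of a sampled piece}\}. \tag{8}$$

**Proposition 3** *Under A1–A3, rule (8) satisfies C1 and C2 with $t=2^n+1$, $J=BK(K^{2^n}+1)$ and $H=BKN$.*

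*Proof* A function $\ell$ is determined by one test, its pattern, and one of at most $B$ supports. The number $\delta$ either equals $1$ or is determined by the tests and patterns of one tuple of smallest margin. These dependences are semialgebraic, which proves C1.

For C2, suppose that no member of $\mathcal H$ crosses $P$, and take $x\in X\cap P$. For each Benders' inequality of a piece in $\mathcal F_P$, the function $\ell-\delta$ is negative somewhere on $P$. It does not cross $P$, so $\ell(x)\le\delta$. A $2^n$-tuple from $\mathcal F_P$ with no common point in $X$ would therefore have margin at most $\delta$. All margins are at least $2\delta$, so no such tuple exists, and (H) gives C2. ∎

*Proof of Theorem 1(b)* By Proposition 3 and (6), $N=O(\varepsilon^{-1}\log(BK/\varepsilon))$ with a constant depending only on $n$. Apply Proposition 1 with $H=BKN$. ∎

## 4 Illustrative examples

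In this section, $v(P)$ denotes the master value at a convex node $P$ under any collection of scenario-wise cuts. The master may also impose integrality. Suppose that $x-d$, $x$ and $x+d$ all belong to $X\cap P$. An affine function at $x$ equals the average of its values at $x\pm d$, so

$$v(P)\le c^\top x+\mathbf E\Big[\min\Big\{f(x,\tilde\omega),\ \tfrac12f(x-d,\tilde\omega)+\tfrac12f(x+d,\tilde\omega)\Big\}\Big]. \tag{9}$$

This holds even if every scenario is fully convexified on $P$. A tree proving optimality within $\varepsilon R$ must have $v(P)\ge V^*-\varepsilon R$ at every leaf that meets $X$. Scenarios are equally likely in all three examples, and $c=0$ in the first two.

**Example 1** (Proof of Theorem 1(c)) Put $s=\lceil1/(4n\varepsilon)\rceil-1$ and $\kappa=\lfloor K/2\rfloor-1$. Then

$$\frac1{8n\varepsilon}\le s<\frac1{4n\varepsilon},\qquad \kappa\ge \frac K5.$$

Let $X=[0,2s\kappa-1]^n\cap\mathbb M$ and $M=2s(\kappa+1)$. For $1\le i\le n$ and $0\le j<2s$, scenario $(i,j)$ has the recourse problem

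$$\begin{aligned}\min\ \ &y\\ \text{s.t.}\ \ &-My\le x_i-j-2sk\le s-1+My,\\ &y\in\{0,1\},\quad k\in\{-1,\dots,\kappa-1\}.\end{aligned}$$

There are $2(\kappa+1)\le K$ patterns and $B=3$. We take $L=0$ and $U=1$.

The cost is $0$ if $(x_i-j)\bmod 2s$ lies in $[0,s-1]$, and $1$ otherwise. For each $i$, at most $s$ values of $j$ have cost zero, and exactly $s$ do when $x_i$ is an integer. Hence $V^*=1/2$, and every integer point is optimal.

Suppose that a leaf $P$ contains distinct points $u,u'$ of $X\cap2\mathbb Z^n$. Let $d$ be the primitive integer vector in the direction of $u'-u$. Then $u$, $x=u+d$ and $u+2d$ lie in $X\cap P$.

Some coordinate $d_i$ is odd. The zero-cost indices $j$ at $u_i$ and at $x_i$ therefore form two different cyclic intervals of length $s$ modulo $2s$. So some scenario has cost $0$ at $u$ and cost $1$ at $x$. It has probability $1/(2sn)$, and its term in (9) is at most $1/2$. Thus

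$$v(P)\le\frac12-\frac1{4sn}<V^*-\varepsilon,$$

a contradiction. Each leaf therefore contains at most one of the $(s\kappa)^n\ge(K/(40n\varepsilon))^n$ points of $X\cap2\mathbb Z^n$. ∎

**Example 2** (Boxes are not enough) Let $X=\{0,\dots,M\}^2$ and

$$f(x,1)=\min\{y\in\{0,1\}:My\ge x_1-x_2\},$$
$$f(x,2)=\min\{y\in\{0,1\}:(M+1)y\ge x_2-x_1+1\}.$$

Here $K=2$, $R=1$ and $F\equiv1/2$. A box that contains three diagonal points of $X$ contains some $x=(k,k)$ together with $x\pm(1,-1)$, all in $X$. By (9), its bound is at most $1/4$. For $\varepsilon<1/4$, every tree of boxes therefore needs at least $(M+1)/2$ leaves. This applies to the ABC algorithm with either convexification scheme of [17]. The bounds of Theorem 1 do not depend on $M$.

With continuous variables, no finite tree of boxes need suffice for exact optimality. Take $X=[0,1]^2$, $f(x,1)=|x_1-x_2|$, and

$$f(x,2)=\min\{y:\ y\ge x_1-x_2-2z,\ y\ge x_2-x_1-2(1-z),\ z\in\{0,1\}\}=-|x_1-x_2|.$$

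Then $F\equiv0$. In any finite cover of $X$ by boxes, some box contains two distinct diagonal points and hence the square that they span. Apply (9) to the centre of that square and its two other corners. This gives $v(P)<0=V^*$.

**Example 3** (The tolerance is needed) For $n=1$ and $K=2$, an exact proof of optimality can need exponentially many leaves, even when the whole instance has polynomial size.

Let $X=[0,2^S]\cap\mathbb M$, $\psi(x)=\sum_{k\ge1}(x-k)^+$ and $\psi_h(x)=h\psi(x/h)$. There are $S+1$ scenarios. Set $f(x,0)=6\psi(x)$, and for $1\le j\le S$ and $h=2^j$ set

$$f(x,j)=3^j\min\big\{4\psi_{2h}(x)+x-\tfrac h2,\ \ 4\psi_{2h}(x+h)-x+\tfrac h2\big\}. \tag{10}$$

These functions have small formulations, obtained by reflection as in [14]. For an even integer $a\ge2$ and $0\le x\le a$,

$$\psi(x)=\min\{\psi(u)+\tfrac{a-1}2(x-u):\ 0\le u\le x,\ u\le a-x\}.$$

To see this, note that the objective decreases in $u$ on $[0,a/2]$. Also $\psi(x)-\psi(a-x)=(a-1)(x-a/2)$, because $\psi$ interpolates $x(x-1)/2$ at the integers. Halving $a$ repeatedly, and using $\psi=0$ on $[0,1]$, represents $\psi$ on $[0,2^S]$ by a linear program with $O(S)$ variables and constraints. One binary variable with big-$M$ constraints selects the branch in (10). All coefficients have $O(S)$ bits.

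The difference of the two expressions in braces is a triangular wave with slopes $\pm2$. It equals $-h$ at even multiples of $h$ and $h$ at odd multiples. So the slope of their minimum falls by $2$ at odd multiples of $h/2$, rises by $4$ at multiples of $h$, and changes nowhere else.

Let $k$ be an integer with $0<k<2^S$, and let $2^\nu$ be the largest power of two dividing it. The slope of $\sum_jf(\cdot,j)$ changes at $k$ by

$$6+4\sum_{j=1}^{\nu}3^j-2\cdot3^{\nu+1}=0.$$

The sum is therefore affine, and we choose $c$ to make $F$ constant.

If a leaf contains $k-1$, $k$ and $k+1$, then the concave kink of scenario $\nu+1$ and (9) give $v(P)\le V^*-3/(S+1)$. For any absolute tolerance below $3/(S+1)$, each leaf thus contains at most two integers of $X$. More than $2^{S-1}$ leaves are needed. We may take $R=2^{O(S)}$, so no bound polynomial in the input size and $\log(1/\varepsilon)$ holds for trees with convex nodes and scenario-wise cuts.

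## 5 Conclusion

For a fixed first-stage dimension and under A1–A3, hyperplane branching gives the ABC framework a node bound at tolerance $\varepsilon R$ that is polynomial in $K/\varepsilon$ and independent of all other features of the instance. A sample of $O(\varepsilon^{-1}\log(K/\varepsilon))$ tests determines the branching hyperplanes, while the resulting certificate holds for the full distribution. The examples show that, with scenario-wise cuts, such a bound requires both a positive tolerance and nodes more general than boxes.

The exponent $n$ is optimal when $m_2$ and $n_c$ are fixed. In general we have only placed the best exponent between $n$ and $n\tau$, and we do not know whether $O(n)$ is attainable. The constants are large and we have not tested the method computationally. Finding a practical rule for selecting among the branching hyperplanes, and extending the bound to multi-stage models, remain open.
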